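# A Sharp Norm Threshold for Reconstruction by Deep Sigmoid Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on autoencoder error that rest on the Lipschitz constant of the decoder typically vanish as the decoder deepens. We ask when the error itself can vanish. Consider sigmoid networks of bounded width whose weight matrices have Frobenius norm at most $M$, and data with a density compactly supported in $(0,1)^d$. We prove that depth can drive the generalization mean squared error to zero if and only if $M>4\sqrt d$. Above this threshold, one latent unit suffices for an error that decays exponentially with depth. Below it, the norm constraint acts as a bottleneck of dimension at most $M^2/16$, even when no layer is narrow. This gives an explicit, depth-independent lower bound in terms of differential entropy. For data on a generic smooth curve the threshold is still $4\sqrt d$, so it is set by the ambient dimension.

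## 1 Introduction

An autoencoder sends an input $X\sim\mathcal D$ on $[0,1]^d$ through an encoder $f$ into $l$ latent units, from which a decoder $g$ rebuilds it. A narrow latent layer does not by itself keep the mean squared error (MSE) away from zero, because the decoder can trace a nearly space-filling curve. Topology bounds the worst-case error (Kvalheim & Sontag, 2024), while other quantitative limits are usually obtained by restricting Lipschitz constants (Cohen et al., 2022; Petrova & Wojtaszczyk, 2023).

Venkatasubramanian et al. (2025) follow the second route for sigmoid autoencoders. They inject Gaussian noise into the latent layer and obtain an MSE bound of order $K^{-2l/(d-2l)}$ for $K$-Lipschitz decoders with $l<d/2$. They tie $K$ to the architecture through maximum norm regularization: if each of the $L$ decoder matrices has Frobenius norm at most $M$, their calculation gives $K\le(M/4)^L$. Once $M>4$, the resulting bound decays exponentially in $L$.

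How large must $M$ be before depth can actually remove the error? We show that the answer is $4\sqrt d$. For data of finite differential entropy, compactly supported in the open cube, the best error at width $n$ behaves as follows.

| Norm bound | Best MSE as the depth $L$ grows |
|---|---|
| $M<4$ | Tends to the total variance of $X$, since $K\to0$ |
| $4<M<4\sqrt d$ | Has a positive floor of size $n^{-\Theta(1)}$ |
| $M=4\sqrt d$ | Has a positive floor for every $n$ |
| $M>4\sqrt d$ | Is at most $Ce^{-cL}$ for a fixed $n$, even with $l=1$ |

The closest earlier ideas come from two sources. In dynamics, contraction of volumes bounds the dimension of an attractor (Kaplan & Yorke, 1979; Douady & Oesterlé, 1980), also for time-dependent systems (Chepyzhov & Vishik, 2002). The usual covering proofs need strict contraction and lose constants that depend on the ambient dimension. We prove an entropic counterpart that loses nothing from layer to layer, using the contraction theorem of Aishwarya & Li (2024). In learning theory, Jacot (2023) shows that the squared norm per layer needed to represent a map by a very deep homogeneous network is at least the rank of its Jacobian. That rank is at most one for a decoder with $l=1$, so it does not detect the threshold found here.

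Minimum-width theorems also identify the output dimension as an obstruction to approximation (Park et al., 2021; Shin et al., 2025), but they allow unbounded weights. Our obstruction holds at every finite width.

**Motivation.** A bound that is uniform in depth excludes infinitely many architectures at once, before any is trained. It also shows when additional layers cannot compensate for a regularization level, and when they cannot be used to memorize a training set. We return to these uses in Section 6.

## 2 Background

**Autoencoders.** Let $\phi(z)=1/(1+e^{-z})$ act coordinatewise. An *$(M,n)$-network* is a composition of layers $y\mapsto\phi(\Theta y+b)$, each with at most $n$ inputs and $n$ outputs, with $\|\Theta\|_F\le M$ and arbitrary biases. We assume $n\ge\max(d,l)$ and write

$$\rho=M^2/16 .$$

Let $\mathcal E_L(M,n)$ be the infimum of $\mathbb E\|X-g(f(X))\|^2$ over $(M,n)$-networks $f:[0,1]^d\to[0,1]^l$ of any depth and $g:[0,1]^l\to[0,1]^d$ of depth $L$. Put

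$$\mathcal E_\infty(M,n)=\liminf_{L\to\infty}\mathcal E_L(M,n).$$

All our lower bounds remain valid for arbitrary measurable encoders. We do not require $l<d$.

**Information-Theoretic Inequalities.** Logarithms are natural. For a bounded random vector $Y$ and an independent standard Gaussian vector $Z$, define

$$J(Y,s)=I\big(Y;\,Y+Z/\sqrt s\big),\qquad s>0 .$$

Gaussians maximize entropy at a given variance (Cover & Thomas, 2006), so

$$J(Y,s)\le \tfrac s2\operatorname{tr}\operatorname{Cov}(Y). \tag{1}$$

We also use the following result.

**Theorem 2.1** (Aishwarya & Li, 2024, Theorem 1.7). *If $F:\mathbb R^n\to\mathbb R^n$ is $1$-Lipschitz, then $J(F(Y),s)\le J(Y,s)$ for all $s>0$.*

**Form of Bound.** We seek a lower bound that involves neither $L$ nor $K$. The data will enter through their differential entropy $h_{\mathcal D}\le0$, by way of the entropy power

$$P=\frac{e^{2h_{\mathcal D}/d}}{2\pi e}.$$

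## 3 Lower Bound From Layerwise Noise

We add noise at the output and move it backward through the decoder, choosing its variance anew at each layer. As in Venkatasubramanian et al. (2025), the noise occurs only in the analysis. The first lemma gives the cost of crossing one layer. Write $\log_+x=\max(\log x,0)$.

**Lemma 3.1.** *Let $Y'=\phi(\Theta Y+b)$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Theta^T\Theta/16$, padded with zeros. For all $s,s'>0$,*

$$J(Y',s)\le J(Y,s')+\frac12\sum_i\log_+\frac{\lambda_is}{s'} .$$

*Proof.* See Appendix A.1. □

The eigenvalues sum to at most $\rho$, so fewer than $\rho$ directions can be expanded. Matching $s'$ to one of the contracted directions makes these costs telescope.

**Theorem 3.2.** *Let $Y_0\in[0,1]^l$ be a random input to an $(M,n)$-network with successive layers $Y_1,\dots,Y_L$. Let $V>0$ bound every $\operatorname{tr}\operatorname{Cov}(Y_k)$, as $V=n/4$ always does. Fix real numbers $\nu\ge\rho$ and $s\ge\nu/V$, and put $\gamma=\rho/(\lfloor\nu\rfloor+1)<1$. If $l\le\nu$, or if $\gamma^Ls\le\nu/V$, then*

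$$J(Y_L,s)\le\frac\nu2\log\frac{4Vs}{\nu}. \tag{2}$$

*Proof.* See Appendix A.2. □

Thus the output carries no more information than about $\nu$ Gaussian channels, however many layers precede it.

### 3.1 Lower Bound at Every Depth

**Theorem 3.3.** *Suppose $h_{\mathcal D}>-\infty$ and $\rho\le\nu<d$. With $\gamma$ as above, define*

$$\beta=\frac{\nu^2P}{dn},\qquad \mathcal G_\nu=(d-\nu)\,P\,\beta^{\nu/(d-\nu)},\qquad T_\nu=\left\lceil\frac{d}{d-\nu}\cdot\frac{\log\beta}{\log\gamma}\right\rceil .$$

*If $l\le\nu$, or if $L\ge T_\nu$, then every $(M,n)$-decoder of depth $L$ and every measurable encoder satisfy*

$$\mathbb E\|X-g(f(X))\|^2\ge\mathcal G_\nu. \tag{3}$$

*Proof.* See Appendix A.3. □

**Remark 3.4.** Let $M<4\sqrt d$. The choice $\nu=\max(l,\rho)$ gives one positive bound for all depths whenever $l<d$. This includes $d/2\le l<d$, which lies outside the positivity theorem of Venkatasubramanian et al. (2025). The choice $\nu=\rho$ gives a positive bound for $L\ge T_\rho$ even when $l\ge d$.

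## 4 Sharpness of the Lower Bound

Theorem 3.3 stops just short of $M=4\sqrt d$. The endpoint needs one more property of the sigmoid: its derivative is maximal at a single point. Let $\mathcal H^m$ denote Hausdorff measure.

**Theorem 4.1.** *Let $1\le m\le d$ be an integer and let $M\le4\sqrt m$. If $\mathcal E_\infty(M,n)=0$ for some $n$, then $\mathcal H^m(\operatorname{supp}\mathcal D)=0$.*

*Proof.* See Appendix B.1. □

In the other direction, any excess over $4\sqrt d$ is enough.

**Theorem 4.2.** *Let $\mathcal D$ have compact support in $(0,1)^d$, let $l\ge1$, and let $M>4\sqrt d$. There are $n$ and $C,c>0$ such that $\mathcal E_L(M,n)\le Ce^{-cL}$ for all $L$.*

*Proof.* See Appendices B.2 and B.3. □

Taking $m=d$ in Theorem 4.1 now answers our question.

**Corollary 4.3 (Norm threshold).** *Let $\mathcal D$ have a density and compact support in $(0,1)^d$. For every latent dimension $l\ge1$,*

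$$\mathcal E_\infty(M,n)=0\ \text{ for some } n\quad\Longleftrightarrow\quad M>4\sqrt d .$$

For $l<d/2$ and finite $h_{\mathcal D}$, the bound of Venkatasubramanian et al. (2025) shows that the decay in Theorem 4.2 cannot be faster than exponential. Their bound therefore has the right form of dependence on depth above the threshold, but not for $4<M\le4\sqrt d$.

**Dependence on Width.** In this intermediate range, width does lower the floor, and the polynomial dependence on $n$ in (3) is unavoidable.

**Theorem 4.4.** *Let $4<M<4\sqrt d$, let $r$ be the largest integer strictly below $\rho$, and suppose $h_{\mathcal D}>-\infty$. There is $c>0$ such that, as $n\to\infty$,*

$$c\,n^{-\frac{\rho}{d-\rho}}\ \le\ \mathcal E_\infty(M,n)\ \le\ n^{-\frac{r}{2(d-r)}+o(1)} .$$

*Proof.* See Appendix B.4. □

## 5 Extensions to Manifolds

### 5.1 Constant Coordinates

Theorem 4.1 shows that $m$-dimensional data require $M>4\sqrt m$. This suffices when the other coordinates are constant.

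**Corollary 5.1.** *Suppose $m\ge1$ coordinates of $X$ have a joint density with compact support in $(0,1)^m$, and the others are constant. Then $\mathcal E_\infty(M,n)=0$ for some $n$ if and only if $M>4\sqrt m$.*

*Proof.* Necessity is Theorem 4.1. For sufficiency, apply Theorem 4.2 to the $m$ coordinates, and produce the others to any accuracy from biases alone. □

### 5.2 Generic Manifolds

One might expect the intrinsic dimension to determine the threshold in general. For most manifolds, including curves, it does not.

**Theorem 5.2.** *Let $m\ge1$. There is a dense $G_\delta$ set of maps $\Gamma\in C^\infty([0,1]^m,(0,1)^d)$ with the following property. If $\operatorname{supp}\mathcal D$ is the image of $\Gamma$, then $\mathcal E_\infty(M,n)>0$ for all $M<4\sqrt d$ and all $l,n$.*

*Proof.* See Appendix C. □

By Theorem 4.2, the threshold for these distributions is exactly $4\sqrt d$. Below it, the last $O(\log(1/\epsilon))$ layers confine the output to a set that is thin at resolution $\epsilon$. There are too few such sets to accommodate a generic curve.

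## 6 Applications

### 6.1 Overfitting

Above the threshold, Theorem 4.2 lets depth fit any finite dataset in the open cube to any accuracy. Below it, the training loss also has a floor once the sample size exceeds a depth-independent value.

**Theorem 6.1.** *Suppose $h_{\mathcal D}>-\infty$ and $\nu=\max(l,\rho)<d$. With probability at least $1-\delta$ over $N$ independent samples, all encoders and all $(M,n)$-decoders of all depths satisfy*

$$\frac1N\sum_{i=1}^N\|x^{(i)}-g(f(x^{(i)}))\|^2\ \ge\ \mathcal G_\nu-Cd\sqrt{\frac{n^2T_\nu^2\log(2nN)+\log(1/\delta)}{N}},$$

*where $C$ is an absolute constant.*

*Proof.* See Appendix D. □

### 6.2 Architecture Search

Take uniform data with $d=n=100$, $l=16$ and $M=16$. A constant decoder achieves an MSE of $8.33$. With $K=(M/4)^L$, the bound of Venkatasubramanian et al. (2025) is below $0.004$ already at $L=10$. Theorem 3.3 gives $\mathcal G_{16}>1.42$ for every $L$. A search with target MSE $1$ can therefore discard all depths at once.

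## 7 Limitations

We do not determine the exponent of $n$ in Theorem 4.4. The two exponents differ by a factor that approaches two as $\rho$ decreases to an integer. Theorem 5.2 does not decide the single value $M=4\sqrt d$ for lower-dimensional data.

Our constructions store values as very small signals, so they assume exact arithmetic, and they make no claim about training. They generally need width greater than $d$, although width $d$ attains the threshold for data near the center of the cube (Remark B.3). Finally, the norm constraint is on whole matrices. A constraint on each row separately is a different model.

## 8 Conclusion

Maximum norm regularization limits a deep sigmoid decoder to about $M^2/16$ dimensions of information. For full-dimensional data, depth can remove the reconstruction error exactly when this number exceeds $d$, and the same threshold governs data on generic manifolds. Below it, differential entropy gives an explicit error bound that no depth can overcome.

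# Appendix

Appendices A–D contain the proofs for Sections 3–6, respectively.

## A Lower Bound From Layerwise Noise

### A.1 Crossing One Layer

*Proof of Lemma 3.1.* The map $z\mapsto\phi(4z+b)$ is $1$-Lipschitz, so Theorem 2.1 gives $J(Y',s)\le J(\Theta Y/4,s)$. Write $Y$ in an orthonormal eigenbasis of $\Theta^T\Theta$. By the singular value decomposition, $J(\Theta Y/4,s)$ is the information about $Y$ in the observations $\sqrt{\lambda_is}\,Y_i+Z_i$.

By data processing, replacing $\lambda_is$ with $s_i=\max(\lambda_is,s')$ cannot decrease this information. Hence

$$J(Y',s)\le h\big((Y_i+Z_i/\sqrt{s_i})_i\big)-h\big(Z/\sqrt{s'}\big)+\frac12\sum_i\log\frac{s_i}{s'} .$$

Adding independent noise does not decrease entropy. The first term is therefore at most $h(Y+Z/\sqrt{s'})$, which proves the lemma. □

### A.2 Crossing All Layers

*Proof of Theorem 3.2.* Put $r=\lfloor\nu\rfloor$, $s_0=\nu/V$ and $\Phi(s)=\frac\nu2\log(4s/s_0)$. We induct on $L$. The eigenvalues of the last layer satisfy $\sum_i\lambda_i\le\rho\le\nu$, so $\lambda_{r+1}\le\gamma$.

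*Case 1: $\lambda_{r+1}s\le s_0$.* This always holds when $L=1$, since then either $l\le r$ and $\lambda_{r+1}=0$, or $\gamma s\le s_0$.

Apply Lemma 3.1 with $s'=s_0$, and write $x=s/s_0\ge1$. The sum in the lemma has $j\le r$ positive terms. If $j\ge1$, concavity gives

$$\sum_{i\le j}\log(\lambda_ix)\le j\log x+j\log\frac\nu j\le\nu\log x+\frac\nu e,$$

and the final bound also holds for $j=0$. By (1), $J(Y_{L-1},s_0)\le\nu/2$. Since $1+1/e<\log4$, we obtain $J(Y_L,s)\le\Phi(s)$.

*Case 2: $s':=\lambda_{r+1}s>s_0$.* Since $s'\le\gamma s$, the first $L-1$ layers satisfy the hypotheses at $s'$. Lemma 3.1 and induction give

$$
\begin{aligned}
J(Y_L,s)&\le\Phi(s')+\frac12\sum_{i\le r}\log\frac{\lambda_i}{\lambda_{r+1}}\\
&=\Phi(s)+\frac12\Big[\sum_{i\le r}\log\lambda_i+(\nu-r)\log\lambda_{r+1}\Big].
\end{aligned}
$$

By $\log\lambda\le\lambda-1$, the bracket is at most $\sum_i\lambda_i-\nu\le0$. □

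We record how (2) bounds packings. Let $U$ be uniform on $N$ points of $\mathbb R^n$ at mutual distances at least $\epsilon$. The density of $U/\epsilon+Z$ is at most $C_n/N$, because Gaussian densities centered on a $1$-separated set have a bounded sum. Hence

$$\log N\le J(U,\epsilon^{-2})+C'_n. \tag{4}$$

### A.3 Removing the Noise

*Proof of Theorem 3.3.* Let $\Delta$ be the MSE, and put $\tilde X=g(f(X))+Z/\sqrt s$. The Gaussian entropy bound gives

$$h_{\mathcal D}-I(X;\tilde X)=h(X\mid\tilde X)\le h(X-\tilde X)\le\frac d2\log\Big(2\pi e\Big(\frac\Delta d+\frac1s\Big)\Big).$$

Choose $s=(n/\nu)\beta^{-d/(d-\nu)}$. Since $\beta\le P<1/4$, we have $s\ge4\nu/n$. If $L\ge T_\nu$, then $\gamma^L\le\beta^{d/(d-\nu)}$, so $\gamma^Ls\le n/\nu$.

It is convenient to rescale this choice: put $\bar s=(\nu/n)^2s=(\nu/n)\beta^{-d/(d-\nu)}$, and use $\bar s$ as the noise parameter in $\tilde X$. Then $\bar s\ge4\nu/n$, again because $\beta<1/4$, and $L\ge T_\nu$ implies $\gamma^L\bar s\le\nu/n$. Under either hypothesis, Theorem 3.2 applies with $V=n/4$ and gives $I(X;\tilde X)\le\frac\nu2\log(n\bar s/\nu)$. Therefore

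$$\Delta\ge dP\Big(\frac{\nu}{n\bar s}\Big)^{\nu/d}-\frac d{\bar s}=\Big(dP-\frac{dn\beta}{\nu}\Big)\beta^{\nu/(d-\nu)}=\mathcal G_\nu. \qquad\square$$

## B Sharpness of the Lower Bound

### B.1 The Critical Norm

*Proof of Theorem 4.1.* Constants in this proof depend only on $n$. Pad all matrices with zeros to size $n\times n$, and put $Q=[0,1]^n$. Allow biases in $[-\infty,\infty]$, an infinite bias giving a constant unit. The parameter space of a layer $F$ is then compact, and $F(y)$ and $DF(y)$ are jointly continuous in the parameters and $y\in Q$. The proof of Theorem 3.2 is unaffected.

1. **An infinitely deep decoder.** Take decoders whose depths tend to infinity and whose errors tend to zero. Number their layers from the output. Along a diagonal subsequence, the layers converge to maps $F_1,F_2,\dots$.

   Let $G_k=F_1\circ\cdots\circ F_k$, and let $\pi$ project onto the $d$ output coordinates. Uniform convergence gives $\operatorname{supp}\mathcal D\subseteq\pi G_k(Q)$ for every $k$. Define
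   $$\Omega=\{(y_k)_{k\ge0}\in Q^{\mathbb N}: y_{k-1}=F_k(y_k)\text{ for all }k\ge1\}.$$
   For $E\subseteq\Omega$, let $E_k$ be its set of $k$th entries. By compactness, $\operatorname{supp}\mathcal D\subseteq\pi(\Omega_0)$. It suffices to prove $\mathcal H^m(\Omega_0)=0$.

2. **Small diameters give small measure.** We claim that
   $$\operatorname{diam}E_i\le\delta\ \text{ for all }i\ge k\quad\Longrightarrow\quad\mathcal H^m(E_k)\le C\delta^m. \tag{5}$$
   Given $N$ points of $E_k$ that are $\epsilon$-separated, choose a sequence in $E$ through each, and select one of these uniformly at random. For small $\epsilon$, Theorem 3.2 applies to $F_{k+1}\circ\cdots\circ F_{k+L}$ with $\nu=m$, $V=\delta^2$, $s=\epsilon^{-2}$ and $L$ large. By (4), $N\le C(\delta/\epsilon)^m$, which proves (5). In particular, $\mathcal H^m(\Omega_k)\le C$ for all $k$.

3. **Change of measure.** Let $\omega(A)$ be the product of the $m$ largest singular values of $A$. It is submultiplicative. If $G$ is smooth, $\eta>0$, and $\omega(DG)\le\eta$ on $S\subseteq Q$, then
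   $$\mathcal H^m(G(S))\le C\eta\,\mathcal H^m(S). \tag{6}$$
   This is the covering estimate of Douady and Oesterlé, and we recall its proof. Let $a_1\ge\dots\ge a_n$ be the singular values of $DG(y)$. Choose $\kappa>0$ with $\prod_{i\le m}(a_i+\kappa)\le2\eta$ for all $y\in S$. A subset of $S$ of sufficiently small diameter $\epsilon$, containing $y$, maps into a box with half-sides $(a_i+\kappa)\epsilon$. Cover this box by at most $2^m\prod_{i\le m}\frac{a_i+\kappa}{a_m+\kappa}$ cubes of half-side $(a_m+\kappa)\epsilon$. The $m$th powers of their diameters sum to at most $C\eta\epsilon^m$, which gives (6).

4. **The case of equality.** Let a layer $F$ have rows $\theta_i$ and pre-activations $z_i$. The AM–GM inequality gives
   $$\omega(DF(y))^{2/m}\le\frac1m\sum_i\phi'(z_i)^2\|\theta_i\|^2\le\frac\rho m\le1 .$$
   If $\omega(DF(y))=1$, then $z_i=0$ whenever $\theta_i\ne0$. Units with $\theta_i=0$ are constant, so $F$ takes at most one value on $\{\omega(DF)=1\}$. By compactness, for each $\delta>0$ there is $\eta>0$ such that every layer satisfies
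   $$\operatorname{diam}F\big(\{y\in Q:\omega(DF(y))\ge1-\eta\}\big)\le\delta. \tag{7}$$

5. **Conclusion.** Fix such $\delta,\eta$. For a sequence in $\Omega$, write $j_i=\omega(DF_i(y_i))\le1$. Define
   $$A^k=\{j_1\cdots j_k\le\delta\},\qquad B^k=\{j_i\ge1-\eta\text{ for all }i>k\}.$$
   These compact sets increase with $k$. Together they exhaust $\Omega$, because either $\prod_ij_i=0$ or $j_i\to1$.

   Applying (6) to $G_k$ gives $\mathcal H^m(A^k_0)\le C\delta$. By (7) and (5), $\mathcal H^m(B^k_k)\le C\delta^m$. Since $\omega(DG_k)\le1$, (6) then gives $\mathcal H^m(B^k_0)\le C\delta^m$. Let $k\to\infty$ and then $\delta\to0$. □

### B.2 Computing With Small Signals

Represent each unit $y$ by $u=4y-2$. A layer becomes

$$u\mapsto\tau(Wu+c),\qquad\tau(z)=2\tanh(z/2),\qquad\|W\|_F^2\le\rho ,$$

where $W=\Theta/4$. We call a composition of such layers a *normalized network*.

Fix an integer $1\le r\le d$ and a number $\mu>1$ with $r\mu^2<\rho$. The map $\psi(x)=\tau(\mu x)$ has a repelling fixed point at $0$. Its other fixed points, $\pm a$ with $0<a<2$, attract the two open half-lines.

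Koenigs' linearization theorem (Milnor, 2006, §8) says that

$$\Psi(x)=\lim_{k\to\infty}\psi^{\circ k}(\mu^{-k}x)$$

exists uniformly in a complex neighborhood of $0$, with $\Psi'(0)=1$. Composing with a fixed iterate of $\psi$ extends the convergence to $C^1_{\rm loc}(\mathbb R)$. The identity $\Psi(\mu x)=\psi(\Psi(x))$ then shows that $\Psi$ is an analytic diffeomorphism from $\mathbb R$ onto $(-a,a)$.

**Lemma B.1.** *On $[-2,2]^p$, every smooth map $H:\mathbb R^p\to(-a,a)^r$ is a $C^1$ limit of normalized networks of width at most $w=p+r+1$.*

*Proof.* Call a map $F$ *available* if $G_j/\epsilon_j\to F$ in $C^1([-2,2]^p)$ for some such networks $G_j$ and positive numbers $\epsilon_j\to0$. Since $\tau(\epsilon x)/\epsilon\to x$ in $C^1_{\rm loc}$, the identity is available.

If $F$ is available, so is any affine image $AF+c$ with at most $w$ coordinates. Indeed, append the layer $u\mapsto\tau(\eta(Au+\epsilon_jc))$ with $\eta$ small, and use the scale $\eta\epsilon_j$. Taking $A=I$, $c=0$ and letting $\eta$ depend on $j$, we can also arrange that $\epsilon_j=\mu^{-k_j}$ for integers $k_j\to\infty$.

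Next we show that $(\Psi(F_1),F_2,F_3,\dots)$ is available. Fix $0<\eta\le1/2$ with $\mu^2+w\eta^2\le\rho$. Append $k_j$ layers with matrix $\operatorname{diag}(\mu,\eta,\dots,\eta)$ and no bias. The first coordinate converges to $\Psi(F_1)$ in $C^1$. On each other coordinate, the rescaled map

$$x\mapsto(\eta^{k_j}\epsilon_j)^{-1}\,\big(\tau(\eta\,\cdot)\big)^{\circ k_j}(\epsilon_jx)$$

fixes $0$ and has derivative $\prod_{i\le k_j}(1+O(\eta^{2i}\epsilon_j^2))\to1$ on bounded sets. One further layer, with matrix $\eta\operatorname{diag}(\eta^{k_j}\epsilon_j,1,\dots,1)$, puts all coordinates at the common scale $\eta^{k_j+1}\epsilon_j$.

Now use the register construction of Kidger & Lyons (2020): keep $p$ coordinates for the input, one for the current neuron, and $r$ for running sums. The two operations above make every one-hidden-layer $\Psi$-network $F:\mathbb R^p\to\mathbb R^r$ available.

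For a bounded nonconstant $C^1$ activation, such networks are $C^1$-dense on compact sets (Hornik, 1991, Theorem 3). Choose $F$ close to $\Psi^{-1}\circ H$. Appending $k_j$ layers with matrix $\mu I_r$ gives networks converging to $\Psi\circ F$ in $C^1$. □

Only this last step amplifies more than one coordinate at a time. The next lemma turns such networks into autoencoders.

**Lemma B.2.** *For every integer $q\ge1$ there is $k_0$ with the following property. Let $G$ be a normalized network with one input and width at most $2d+1$. Let $H$ consist of further layers that obey the norm bound, read $q$ copies of each output of $G$, and end in $d$ sigmoid outputs. Suppose the outputs for inputs in $[-a/2,a/2]$ come within $\epsilon$ of every point of $\operatorname{supp}\mathcal D$. Then $\mathcal E_L(M,n)\le\epsilon^2$ whenever*

$$L\ge k_0+\operatorname{depth}G+\operatorname{depth}H,\qquad n\ge\max\{l,(2d+1)q,\operatorname{width}H\}.$$

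*Proof.* Precede $G$ by the scalar network $u\mapsto\psi^{\circ k}(\tau(u/\sqrt q))$. For all large $k$, the image of $[-a/2,a/2]$ under this network contains that interval. Choose $k$ to make the total depth $L$.

Now replace every unit between the input and $H$ by $q$ copies. The first matrix acquires squared norm $1<\rho$. Each later matrix $W$ becomes $W\otimes q^{-1}\mathbf1\mathbf1^T$, which has the same Frobenius norm. Appending $H$ gives an $(M,n)$-decoder.

Some finite-valued Borel encoder into $[-a/2,a/2]$ has MSE at most $\epsilon^2$ plus an arbitrarily small amount. Approximate it in $\mathcal D$-probability by smooth maps into that interval, and then apply Lemma B.1. The decoder is bounded and continuous, so the losses converge. Any remaining latent units get zero weights. □

### B.3 Exponential Decay Above the Threshold

We iterate one block of layers that approximates a fat baker's map (Alexander & Yorke, 1984). Its branches overlap, so it tolerates $C^1$ errors, as in the blenders of Bonatti & Díaz (1996).

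*Proof of Theorem 4.2.* Take $r=d$ in Appendix B.2. We use the sup norm and write $z=(t,w)\in\mathbb R\times\mathbb R^{d-1}$.

1. **The block.** Let $\Lambda=5\cdot2^d$. For each $v\in\{\pm\frac12\}^{d-1}$ choose $t_v$ with $|t_v|\le\Lambda-2$, keeping these numbers at least $5$ apart. Let $S_v$ be the closed ball of radius $2$ about $(t_v,0)$. These balls are disjoint, so there is a bounded smooth map $G_0$ on $\mathbb R^d$ with
   $$G_0(t,w)=\big(2\Lambda(t-t_v),\ \tfrac23w+v\big)\quad\text{on }S_v.$$
   Choose $\kappa>0$ with $\kappa\Lambda\le a/2$ and $\kappa\sup|G_0|<a$. Apply Lemma B.1 to $u\mapsto\kappa G_0(u/\kappa)$. In the coordinates $z=u/\kappa$, we obtain a block of some depth $L_0$ that computes $G=G_0+E$. On $[-\Lambda,\Lambda]^d$, we may require $E=(E_1,E_2)$ to be bounded by $1/12$ and $(1/12)$-Lipschitz.

2. **Preimages.** Let $R=[-\Lambda,\Lambda]\times[-1,1]^{d-1}$. Given $(t',w')\in R$, choose $v$ with $|w'-v|\le1/2$. The map
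   $$z\mapsto\Big(t_v+\frac{t'-E_1(z)}{2\Lambda},\ \frac32\big(w'-v-E_2(z)\big)\Big)$$
   sends the unit ball about $(t_v,0)$ into itself. By Brouwer's theorem it has a fixed point, which is a $G$-preimage of $(t',w')$ and lies in $R$. Thus every $z_j\in R$ ends an orbit $z_0,\dots,z_j$ whose earlier points lie in such unit balls.

3. **Moving the start onto a line.** Write $z_0=(t_0,w_0)$. Consider the compact convex set of sequences $e_k=(\alpha_k,\beta_k)$, $0\le k\le j$, with $|e_k|\le(3/4)^k$. For $k<j$, put $\Delta_k=E(z_k+e_k)-E(z_k)$. Define a new sequence by
   $$\alpha'_j=0,\quad\alpha'_k=\frac{\alpha_{k+1}-\Delta_{k,1}}{2\Lambda},\qquad\beta'_0=-w_0,\quad\beta'_{k+1}=\tfrac23\beta_k+\Delta_{k,2}.$$
   Since $|\Delta_k|\le|e_k|/12$ and $\frac23+\frac1{12}=\frac34$, this map preserves the set, and so has a fixed point. For $k<j$, the points $z_k$ and $z_k+e_k$ lie in the same $S_v$. At the fixed point, $(z_k+e_k)$ is therefore an orbit of $G$. It starts on $[-\Lambda,\Lambda]\times\{0\}$ and ends within $(3/4)^j$ of $z_j$.

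4. **The output layer.** Choose $q$ so that $\phi([-\kappa\sqrt q,\kappa\sqrt q]^d)$ contains $\operatorname{supp}\mathcal D$. Let output $i$ read the $q$ copies of $u_i$ with normalized weights $q^{-1/2}$. This matrix has squared norm $d<\rho$ and produces $\phi(\sqrt q\,u)$. Feeding $(u,0,\dots,0)$, $|u|\le a/2$, through $j$ blocks and this layer comes within $C(3/4)^j$ of every point of the support.

Lemma B.2, with $j=\lfloor(L-k_0-1)/L_0\rfloor$, completes the proof for large $L$. Enlarging $C$ covers the remaining depths. □

**Remark B.3.** Let $d\ge2$ and $M>4\sqrt d$, and suppose $\mathcal D$ has a density with compact support in $\phi((-a,a))^d$. Then $\mathcal E_\infty(M,d)=0$ for $l\le d$. Indeed, for any non-affine analytic activation, networks of width $d$ are dense in $L^1([0,1],\mathbb R^d)$ and $L^1([0,1]^d,\mathbb R)$ (Shin et al., 2025). The two operations in Lemma B.1 make every such $\Psi$-network available at width $d$. The first density statement supplies a curve passing near any prescribed finite set, and the second supplies the encoder. Amplify as in Lemma B.1, and argue as in Lemma B.2 with $q=1$ and output matrix $I_d$.

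### B.4 Dependence on Width

*Proof of Theorem 4.4.* The lower bound is Theorem 3.3 with $\nu=\rho$.

For the upper bound, let $m=d-r$, let $B$ be a large integer, and put $R=(\log B)^2$ and $p=2B^m$. Constants depend only on $d$ and $M$.

Let $\mathbf e_i$ be the standard basis of $\mathbb R^d$. For each $i\le r$, choose a polygonal path $\Gamma_i$ that starts at $0$ and contains the $B^m$ segments

$$\{x\mathbf e_i+(0_r,\,2RB^{-i}\mathbf j):|x|\le R\},\qquad\mathbf j\in\{0,\dots,B-1\}^m .$$

It can be taken to have $p$ edge vectors $v_{i,1},\dots,v_{i,p}$, each of length $O(R)$. By expansion in base $B$, the set $\Gamma_1+\dots+\Gamma_r-(0_r,R\mathbf1_m)$ comes within $O(RB^{-r})$ of every point of $[-R,R]^d$.

Define

$$\tilde\Gamma_i(t)=\sum_{k=1}^pv_{i,k}\,\phi(R(t-k)),\qquad0\le t\le p+1 .$$

As $t$ crosses $[k-\frac12,k+\frac12]$, unit $k$ sweeps out all of $[e^{-R/2},1-e^{-R/2}]$. Earlier units stay within $e^{-R/2}$ of $1$, and later units within $e^{-R/2}$ of $0$. Every point of $\Gamma_i$ is therefore within $O(pRe^{-R/2})$ of the curve $\tilde\Gamma_i$. It follows that

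$$H(u)=\phi\Big(\sum_{i\le r}\tilde\Gamma_i\big(2(p+1)u_i/a\big)-(0_r,R\mathbf1_m)\Big),\qquad u\in[0,a/2]^r,$$

comes within $B^{-r+o(1)}$ of every point of $[0,1]^d$.

The map $H$ has two layers. Implement it with $q$ copies of each input and $q'$ copies of each hidden unit, dividing each outgoing weight equally among the copies. The squared Frobenius norms are $O(p^3R^2q'/q)$ and $O(pR^2/q')$. Both obey the norm bound for suitable $q'=O(pR^2)$ and $q=O(p^4R^4)$. The width is then $B^{4m+o(1)}$.

A finite subset of $[0,a/2]^r$ gives the same accuracy up to a factor of two. Pass a smooth curve in $(-a,a)^r$ through this subset, with parameter in $[-a/2,a/2]$, and apply Lemmas B.1 and B.2. We obtain $\mathcal E_\infty\le B^{-2r+o(1)}$ at width $B^{4m+o(1)}$. Taking the largest $B$ allowed by $n$ proves the claim. □

## C Extensions to Manifolds

**Lemma C.1.** *Let $M\le4\sqrt n$ and $0<\epsilon\le1$. Any family of images of $(M,n)$-networks with $d$ outputs and at most $T$ layers contains an $\epsilon$-net, in Hausdorff distance, of size at most $\exp(Cn^2T^2\log(2n/\epsilon))$. The constant $C$ is absolute.*

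*Proof.* Pad all layers to width $n$. Each row satisfies $|\theta_i\cdot y|\le4n$ on the cube. Clipping the biases at $\pm(4n+\log(1/\eta))$ therefore changes each unit by at most $\eta$. Rounding all parameters toward zero to multiples of $\eta$ changes it by at most a further $(n+1)\eta$.

Every layer is $\sqrt n$-Lipschitz, so $\eta=\epsilon(2n)^{-C'T}$ keeps the output error below $\epsilon/2$. There are at most $T(n^2+n)$ parameters, which gives the stated count of rounded networks. Keep one member of the family for each rounded network that occurs. □

*Proof of Theorem 5.2.* By Baire's theorem and monotonicity in $M$, it suffices to treat a fixed $n$ and a fixed $M<4\sqrt d$. Constants may depend on both.

Let $\mathfrak S_T$ be the family of images of $T$-layer $(M,n)$-networks from $[0,1]^n$ to $[0,1]^d$. The image of every decoder with at least $T$ layers lies in a member of $\mathfrak S_T$. Call $\Gamma$ *exceptional* if, for all $T$ and $\epsilon>0$, its image lies within $\epsilon$ of a member of $\mathfrak S_T$. The exceptional maps form a closed set.

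If $\mathcal E_\infty(M,n)=0$ and $\operatorname{supp}\mathcal D$ is the image of $\Gamma$, then $\Gamma$ is exceptional. Indeed, distance functions are $1$-Lipschitz, so their convergence to zero in $L^2(\mathcal D)$ is uniform on the compact support. It remains to show that the non-exceptional maps are dense.

Let $\epsilon$ be small. Choose $T=O(\log(1/\epsilon))$ so that Theorem 3.2 applies with $\nu=\rho$ and $s=\epsilon^{-2}$. By (4), an $\epsilon$-separated subset of a member of $\mathfrak S_T$ has at most $C\epsilon^{-\rho}$ points. The $2\epsilon$-neighborhood of that member therefore has volume at most $C\epsilon^{d-\rho}$. By Lemma C.1, $\mathfrak S_T$ has an $\epsilon$-net of size $\exp(O(\log^3(1/\epsilon)))$.

Put $N=\lceil\log^3(1/\epsilon)\rceil$ and $\alpha=(d-\rho)/(2d)$. Let $\chi$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. For independent $\xi_i$ uniform on $[0,\epsilon^\alpha]^d$, set

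$$\Gamma_\epsilon(x)=\Gamma(x)+\sum_{i=1}^N\xi_i\,\chi(Nx_1-i).$$

The perturbation has $C^k$ norm $O(N^k\epsilon^\alpha)$, which tends to zero for each $k$.

The $N$ points $\Gamma_\epsilon(i/N,0,\dots,0)$ are independent. They all lie within $2\epsilon$ of a given member of the net with probability at most

$$\big(C\epsilon^{(d-\rho)/2}\big)^N\le\exp\big(-c\log^4(1/\epsilon)\big).$$

By a union bound, some realization of $\Gamma_\epsilon$ is not exceptional. □

## D Overfitting

*Proof of Theorem 6.1.* Let $\mathfrak S$ consist of $\mathfrak S_{T_\nu}$, together with the images of the decoders that have $l$ inputs and fewer than $T_\nu$ layers. The image of every decoder, of any depth, lies in some $S\in\mathfrak S$. Its training loss is then at least the sample mean of $\operatorname{dist}(x,S)^2$.

Theorem 3.3, applied with encoders that select nearly closest points, gives $\mathbb E\operatorname{dist}(X,S)^2\ge\mathcal G_\nu$ for all $S\in\mathfrak S$.

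Take a $(1/N)$-net of $\mathfrak S$ from Lemma C.1. Squared distances lie in $[0,d]$, and they change by at most $2\sqrt d/N$ when $S$ is replaced by its representative. Hoeffding's inequality and a union bound over the net give the result. □
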